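# Existence and Number of Quadratic Complementary Eigenvalues over a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Keywords:** Eigenvalue Problems, Complementarity Problems, Topological Degree, Second-Order Cone.

**Mathematics Subject Classification:** 15A18, 15A22, 47H11, 90C33

**Abstract**

We study the Conic Quadratic Eigenvalue Complementarity Problem (CQEiCP) for $\lambda^2A+\lambda B+C$ over a closed, convex and pointed cone, assuming that $A$ and $C$ are $R_0$ matrices. Let $d$ be the absolute difference of their topological degrees. If $d>0$, every $B$ yields a positive and a negative complementary eigenvalue. This strictly extends a theorem of Brás, Fukushima, Iusem and Júdice. For almost every $B$, the number of complementary eigenvalues of each sign belongs to $\{d,d+2,\dots\}$. Two converses are proved. If auxiliary nonnegative variables may be adjoined, every finite set of nonzero reals obeying this counting rule is the spectrum of a nondegenerate problem. For a single second-order cone, without auxiliary variables, we determine exactly which $R_0$ matrices $C$ yield complementary eigenvalues of both signs for every strictly copositive $A$ and every $B$.

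## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a nonzero closed, convex and pointed cone with dual $\mathcal K^*$, and fix $a\in\operatorname{int}\mathcal K^*$. For $A,B,C\in\mathbb R^{n\times n}$, write $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Conic Quadratic Eigenvalue Complementarity Problem* CQEiCP$(A,B,C)$ asks for $(\lambda,x,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ with

$$w=Q(\lambda)x,\qquad x\in\mathcal K,\quad w\in\mathcal K^*,\qquad x^\top w=0,\qquad a^\top x=1. \tag{1.1}$$

We call $\lambda$ a *complementary eigenvalue*, and the set of these numbers the *spectrum*. The scalar example $\lambda^2+1$ shows that the spectrum can be empty.

The problem was introduced by Seeger [14], who proved solvability under a hyperbolicity condition on all three matrices. Brás, Iusem and Júdice [3] found, for the nonnegative orthant, a condition that does not involve $B$. Brás, Fukushima, Iusem and Júdice [2, Theorem 2.7] extended it to general cones: complementary eigenvalues of both signs exist if $A$ is strictly $\mathcal K$-copositive and $C$ maps no nonzero vector of $\mathcal K$ into $\mathcal K^*$. For subsequent algorithms and tensor versions, see [8] and [10].

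In this paper we ask how much of the spectrum is forced by $A$ and $C$ alone. We assume that both are $R_0$ matrices, which means that neither $0$ nor $\infty$ is a complementary eigenvalue. Each then has an integer degree, and we put $d=|\deg A-\deg C|$.

In Section 2 we show that $d>0$ guarantees complementary eigenvalues of both signs for every $B$. For almost every $B$, the number of each sign is at least $d$ and has the parity of $d$. The hypotheses of [2] are a special case of $\deg A=1$, $\deg C=0$, whereas $d$ can be exponentially large in $n$.

In Section 3 we prove that this counting rule is complete when auxiliary nonnegative variables, coupled only through the middle matrix, are allowed. Every finite set of nonzero reals satisfying the rule is then the spectrum of a nondegenerate problem. In particular, $d>0$ is necessary and sufficient for all such extended problems to be solvable.

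In Section 4 we treat a single second-order cone and add no variables. For an $R_0$ matrix $C$, the conclusion of [2] holds for every strictly copositive $A$ and every $B$ if and only if $\deg C\ne1$. Moreover, the bound $|1-\deg C|$ on the number of positive complementary eigenvalues is attained by some positive definite $A$ and an open set of matrices $B$.

Degree theory is classical in linear complementarity [5, 7]. The principle that a change of degree reveals an eigenvalue of a variational inequality appears in Quittner [12], and Theorem 2.6(i) is an application of that principle. Adly [1] used the fixed point index to prove that a generic matrix has an odd number of Pareto eigenvalues, which is the closest precedent for our parity statement. Our main contributions are the two converses, Theorems 3.7 and 4.3, which to our knowledge are new. Section 5 lists the questions that remain open.

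## 2 Existence and number of solutions of CQEiCP

The pairs $(\lambda,x)$ in (1.1) depend only on the compressions of $A,B,C$ to the span of $\mathcal K$. We therefore assume from now on that $\operatorname{int}\mathcal K\neq\emptyset$. Put

$$\Delta=\{x\in\mathcal K:a^\top x=1\},\qquad \Gamma=\{(x,w)\in\mathcal K\times\mathcal K^*:x^\top w=0\}.$$

The set $\Delta$ is compact and convex. We write $\Delta^\circ=\Delta\cap\operatorname{int}\mathcal K$ and fix $c\in\Delta^\circ$.

A matrix $M$ is *$\mathcal K$-copositive* if $x^\top Mx\ge0$ on $\Delta$, and *strictly* so if the inequality is strict. As in [2], $S_0'(\mathcal K)$ is the class of matrices with $Mx\notin\mathcal K^*$ for all $x\in\Delta$. The two known existence results are the following.

**Theorem 2.1.**

i) ([14, Theorem 3.3]) *If $x^\top Ax\neq0$ and $(x^\top Bx)^2\ge4(x^\top Ax)(x^\top Cx)$ on $\Delta$, then CQEiCP$(A,B,C)$ has a solution.*

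ii) ([2, Theorem 2.7]) *If $A$ is strictly $\mathcal K$-copositive and $C\in S_0'(\mathcal K)$, then there are complementary eigenvalues of both signs.*

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. By Moreau's decomposition, $z\mapsto(\Pi z,\Pi z-z)$ is a homeomorphism of $\mathbb R^n$ onto $\Gamma$, with inverse $(x,w)\mapsto x-w$. The *normal map* [13] of $M$ is

$$f_M(z)=M\Pi z+z-\Pi z .$$

It is continuous and positively homogeneous. The solutions of $f_M(z)=-q$ correspond to those of the problem LCP$(M,q)$, which asks for $x$ with $(x,Mx+q)\in\Gamma$. Every nonzero zero of $f_M$ has $\Pi z\ne0$.

**Definition 2.2.** The class $R_0(\mathcal K)$ consists of the matrices $M$ for which $f_M$ vanishes only at the origin. For such $M$, $\deg M$ is the Brouwer degree of $f_M$ at the value $0$ on any ball centered at the origin.

Thus $\lambda$ is a complementary eigenvalue exactly when $Q(\lambda)\notin R_0(\mathcal K)$. In particular, if $C\notin R_0(\mathcal K)$, then $\lambda=0$ solves the problem for all $A$ and $B$.

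We use the standard properties of the Brouwer degree [11]. One of them is that a zero at which a continuous map has a nonsingular derivative is isolated, and its index is the sign of the Jacobian determinant. The next facts are also standard.

**Proposition 2.3.**

i) *$R_0(\mathcal K)$ is open and invariant under positive scaling, and the degree is constant along paths in it.*

ii) *A $\mathcal K$-copositive matrix in $R_0(\mathcal K)$ has degree $1$. This applies to every strictly $\mathcal K$-copositive matrix.*

iii) *If $M\in R_0(\mathcal K)$ and LCP$(M,q)$ is unsolvable for some $q$, then $\deg M=0$. This applies to every $M\in S_0'(\mathcal K)$.*

iv) *If $M_i\in R_0(\mathcal K_i)$ for $i=1,2$, then $M_1\oplus M_2\in R_0(\mathcal K_1\times\mathcal K_2)$, with degree $\deg M_1\deg M_2$.*

*Proof.* Item (i) follows from compactness of the unit sphere and homotopy invariance. For (ii), the segment from $M$ to $I$ lies in $R_0(\mathcal K)$, and $f_I$ is the identity.

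For (iii), we have $\|f_M(z)\|\ge\gamma\|z\|$ for some $\gamma>0$. Hence on a large ball the degree at $0$ equals the degree at the omitted value $-q$. If $M\in S_0'(\mathcal K)$, then $M\in R_0(\mathcal K)$ and LCP$(M,-a)$ is infeasible. Item (iv) is the product formula. $\square$

Define

$$g(\lambda,z)=f_{Q(\lambda)}(z),\qquad h(u)=g(\|u\|,u).$$

**Definition 2.4.** A solution $(\lambda,x,w)$ is *regular* if $\Pi$ is differentiable at $z=x-w$ and $Dg(\lambda,z)$ has rank $n$. The problem is *nondegenerate* if all solutions are regular and distinct solutions have distinct values of $\lambda$.

**Proposition 2.5.**

i) *The formula $u=\lambda(x-w)/\|x-w\|$ is a bijection from the solutions with $\lambda>0$ onto the nonzero zeros of $h$. A solution is regular if and only if $\Pi$ is differentiable at $u$ and $Dh(u)$ is nonsingular.*

ii) *For any $A$ and any $C\in R_0(\mathcal K)$, the problem is nondegenerate for Lebesgue almost every $B$.*

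*Proof.* i) The bijection follows from homogeneity. Homogeneity also shows that regularity can be tested at $u$ instead of $z$, and that $(0,u)\in\ker Dg(\lambda,u)$. Now $Dh(u)$ is the restriction of $Dg(\lambda,u)$ to the hyperplane $\{(u^\top v/\|u\|,v):v\in\mathbb R^n\}$, which does not contain $(0,u)$. So the two derivatives have the same range.

ii) Zero is not in the spectrum, and replacing $B$ by $-B$ reverses the sign of $\lambda$. It therefore suffices to consider $\lambda>0$.

Write $B$ uniquely as $B_0+qa^\top$ with $B_0c=0$, and let $h_0$ be the map $h$ for $B_0$. On the open set $\{u:\Pi u\neq0\}$,

$$h(u)=\rho(u)\big(q-\phi(B_0,u)\big),\qquad \rho(u)=\|u\|\,a^\top\Pi u>0,\qquad \phi=-h_0/\rho .$$

The map $(B_0,u)\mapsto(B_0,\phi(B_0,u))$ is locally Lipschitz between spaces of dimension $n^2$. By Rademacher's theorem, the points at which $\Pi$ is not differentiable form a null set, so their image is null. By the area formula [4], the remaining points at which $D_u\phi$ is singular also have a null image. For $B$ outside these two images, every nonzero zero of $h$ has $Dh=-\rho D_u\phi$ nonsingular.

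Suppose next that two distinct solutions share $\lambda>0$. They correspond to unit vectors $z,z'$ for which $\Pi z,\Pi z'$ are linearly independent, so $n\ge2$. The equations $g(\lambda,z)=g(\lambda,z')=0$ determine $B\Pi z$ and $B\Pi z'$. Complete $\Pi z,\Pi z'$ to a basis with $n-2$ coordinate vectors. Then $B$ is a locally Lipschitz function of $\lambda,z,z'$ and $n-2$ of its own columns. These are $1+2(n-1)+n(n-2)=n^2-1$ parameters, so such matrices $B$ form a null set. $\square$

**Theorem 2.6.** *Let $A,C\in R_0(\mathcal K)$ and $d=|\deg A-\deg C|$.*

i) *If $d>0$, then for every $B$ there is a positive and a negative complementary eigenvalue.*

ii) *If the problem is nondegenerate, as it is for almost every $B$, then the spectrum is finite. The numbers $n_+$ and $n_-$ of its positive and negative elements satisfy*

$$n_+,\,n_-\in\{d,\ d+2,\ d+4,\dots\}. \tag{2.1}$$

*Proof.* We have $Q(0)=C$ and $\lambda^{-2}Q(\lambda)\to A$ as $\lambda\to\infty$. Hence there are $0<\alpha<\beta$ such that $Q(\lambda)$ is in $R_0(\mathcal K)$ with degree $\deg C$ for $0\le\lambda\le\alpha$, and with degree $\deg A$ for $\lambda\ge\beta$.

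On the sphere of radius $\lambda$, the map $h$ equals $f_{Q(\lambda)}$. Since the degree depends only on boundary values, additivity gives

$$\deg\big(h,\{\alpha<\|u\|<\beta\},0\big)=\deg A-\deg C. \tag{2.2}$$

If this number is nonzero, Proposition 2.5(i) gives a positive complementary eigenvalue.

In the nondegenerate case, the nonzero zeros of $h$ form a compact discrete set. There are $n_+$ of them, each has index $\pm1$, and the indices add up to (2.2). This proves the assertion on $n_+$. For the negative half-line, replace $B$ by $-B$. $\square$

**Corollary 2.7.** *Let $A\in R_0(\mathcal K)$ be $\mathcal K$-copositive, and let LCP$(C,q)$ be unsolvable for at least one $q$. Then CQEiCP$(A,B,C)$ is solvable for every $B$. If also $C\in R_0(\mathcal K)$, it has complementary eigenvalues of both signs.*

*Proof.* If $C\notin R_0(\mathcal K)$, take $\lambda=0$. Otherwise $d=1$ by Proposition 2.3. $\square$

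This corollary contains Theorem 2.1(ii) and weakens both of its hypotheses. The following example lies outside the corollary as well.

**Example 2.8.** On $\mathbb R^5_+$, let $C_5=2ee^\top-3I$ with $e=(1,\dots,1)^\top$. All principal minors are nonzero, so $C_5$ is an $R_0$ matrix. The solutions of LCP$(C_5,e)$ are the origin, with index $1$, and the five coordinate vectors, each with index $-1$. Hence $\deg C_5=-4$, and the direct sum $C$ of $k$ copies has degree $(-4)^k$. Large degrees of this kind are familiar from [7].

For every strictly copositive $A$ and almost every $B$, there are thus at least $4^k-1$ complementary eigenvalues of each sign. Since $Ce=7e$, Theorem 2.1(ii) does not apply. Neither does Theorem 2.1(i) when $B$ is small.

**Remark 2.9.** Theorem 2.1(i) involves $B$, but the same invariant explains it. Definition 2.2 and Proposition 2.3 apply unchanged to continuous positively homogeneous maps on $\mathcal K$. Put

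$$\mu(x)=-\frac{x^\top Bx}{2x^\top Ax},\qquad F_t(x)=Q(\mu(x)+t)x .$$

If the spectrum were empty, all $F_t$ would be $R_0$ maps, and letting $t\to\infty$ would give $\deg F_0=\deg A$. However, hyperbolicity says that $(x^\top F_0(x))(x^\top Ax)\le0$ on $\Delta$. So one of the two maps is copositive and has degree $1$. For the other, $q=-a$ is infeasible, and its degree is $0$.

## 3 Optimality of the degree condition

**Definition 3.1.** An *extension* of $(\mathcal K,A,C)$ is a triple

$$\tilde{\mathcal K}=\mathcal K\times\mathbb R^m_+,\qquad \tilde A=A\oplus A',\qquad \tilde C=C\oplus C',$$

where $m\ge0$ and $A',C'$ are diagonal with positive diagonal entries. The normalizing vector is $(a,e)$.

By Proposition 2.3, an extension preserves both degrees. We shall prove that (2.1) is the only restriction on the nondegenerate spectra of extensions. We first construct a nonlinear problem with the required spectrum, and then reproduce it with auxiliary variables.

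Until Theorem 3.7, assume that $n\ge2$ and $A,C\in R_0(\mathcal K)$. Put

$$M(\lambda)=\frac{\lambda^2A+C}{\lambda^2+1}\quad(0\le\lambda<\infty),\qquad M(\infty)=A .$$

**Lemma 3.2** (Hopf). *Let $\Omega\subset\mathbb R^n$ be bounded, open and connected. Let $\psi:\bar\Omega\to\mathbb R^n$ be continuous and nonzero on $\partial\Omega$, with $\deg(\psi,\Omega,0)=0$. Then some continuous map on $\bar\Omega$ without zeros agrees with $\psi$ on $\partial\Omega$.*

*Proof.* Choose a compact connected smooth $n$-manifold with boundary $X\subset\Omega$ whose interior contains the zeros of $\psi$. Hopf's extension theorem [6, Chapter 5, §1] states that a continuous map $\partial X\to S^{n-1}$ of degree zero extends to $X$. Apply it to $\psi/\|\psi\|$, and multiply the result by a positive continuous extension of $\|\psi\|$ from $\partial X$. Keep $\psi$ outside $X$. $\square$

**Proposition 3.3.** *Let $\lambda_1,\dots,\lambda_k$ be distinct positive numbers, with $k\in\{d,d+2,\dots\}$. There is a continuous map $F^*:[0,\infty]\times\Delta\to\mathbb R^n$ such that:*

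i) *$F^*(\lambda,x)=M(\lambda)x$ for $\lambda$ outside a compact subset of $(0,\infty)$;*

ii) *$(x,F^*(\lambda,x))\in\Gamma$ exactly at the points $(\lambda_j,c)$;*

iii) *near each of these points, $F^*$ is smooth with nonsingular derivative.*

*Proof.* Choose $0<\alpha<\beta$ with all $\lambda_j\in(\alpha,\beta)$ and with $M(\lambda)\in R_0(\mathcal K)$ on $\mathcal I=[0,\alpha]\cup[\beta,\infty]$. By compactness, there is $\gamma>0$ such that

$$\lambda\in\mathcal I,\quad x\in\Delta,\quad M(\lambda)x\in\mathcal K^*\quad\Longrightarrow\quad x^\top M(\lambda)x\ge\gamma. \tag{3.1}$$

Let $L>0$ bound $|c^\top M(\lambda)x|$ on $[0,\infty]\times\Delta$, and put $\varepsilon=\gamma/(2L)$.

*Step 1: removing boundary solutions.* For each $\xi\in\Delta\setminus\Delta^\circ$, a supporting hyperplane gives $\nu_\xi\in\mathcal K^*$ with $\xi^\top\nu_\xi=0$ and $c^\top\nu_\xi=1$. The sets $\{x\in\Delta:x^\top\nu_\xi<\varepsilon\}$, together with $\Delta^\circ$, form an open cover of $\Delta$. Combine the vectors $\nu_\xi$ by a partition of unity, using the zero vector on $\Delta^\circ$. This gives a continuous $\nu:\Delta\to\mathcal K^*$ with

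$$x^\top\nu(x)\le\varepsilon\,c^\top\nu(x)\ \text{ on }\Delta,\qquad c^\top\nu(x)=1\ \text{ on }\Delta\setminus\Delta^\circ .$$

Take a continuous $\theta\ge0$ with compact support in $(0,\infty)$ and $\theta=L+1$ on $[\alpha,\beta]$. Define

$$F_1(\lambda,x)=M(\lambda)x-\theta(\lambda)\nu(x).$$

Suppose that $(x,F_1(\lambda,x))\in\Gamma$. Then $M(\lambda)x\in\mathcal K^*$ and $\theta(\lambda)c^\top\nu(x)\le L$. Consequently

$$x^\top M(\lambda)x=\theta(\lambda)x^\top\nu(x)\le\varepsilon L<\gamma .$$

By (3.1), $\lambda\in(\alpha,\beta)$. Then $(L+1)c^\top\nu(x)\le L$, which forces $x\in\Delta^\circ$.

*Step 2: prescribing interior solutions.* Extend $F_1$ to $x\in\mathcal K$ by positive homogeneity, and put $h_1(u)=F_1(\|u\|,\Pi u)+u-\Pi u$. By Step 1, its nonzero zeros lie in the connected open set

$$\Omega=\{u\in\operatorname{int}\mathcal K:\alpha<\|u\|<\beta\}.$$

On very small and very large spheres, $h_1$ equals $f_{M(\lambda)}$, where $\lambda$ is the radius. The argument for (2.2), followed by excision, gives $\deg(h_1,\Omega,0)=\deg A-\deg C$.

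By the assumption on $k$, there are matrices $S_1,\dots,S_k$ with determinants $\pm1$ whose sum is $\deg A-\deg C$. Take disjoint closed balls $D_j\subset\Omega$ centered at $u_j=\lambda_jc/\|c\|$. By Tietze's theorem, some continuous map on $\bar\Omega$ equals $h_1$ on $\partial\Omega$ and $S_j(u-u_j)$ on each $D_j$.

This map has degree zero on $\Omega\setminus\bigcup_jD_j$, which is connected because $n\ge2$. Lemma 3.2 removes its zeros there. Call the resulting map $h_2$.

The map $(\lambda,x)\mapsto\lambda x/\|x\|$ is a homeomorphism of $[\alpha,\beta]\times\Delta$ onto $\bar\Omega$, and a diffeomorphism of the interiors. Set

$$F^*(\lambda,x)=\frac{\|x\|}{\lambda}\,h_2\Big(\frac{\lambda x}{\|x\|}\Big)\quad\text{on }[\alpha,\beta]\times\Delta,$$

and $F^*=F_1$ elsewhere. On the boundary of this cylinder the formula agrees with $F_1$. In its interior, $(x,F^*)\in\Gamma$ means $F^*=0$. Properties (i)–(iii) follow. $\square$

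Write $[t]_+=\max\{t,0\}$ and

$$\sigma_1(\lambda)=\frac{\lambda}{\lambda^2+1},\qquad \sigma_2(\lambda)=\frac{\lambda}{\lambda^2+2},\qquad\sigma=(\sigma_1,\sigma_2).$$

Call a map *admissible* if it is a finite sum of terms

$$\sigma_1(\lambda)^3\,P(\sigma(\lambda))\,[v^\top x]_+ ,$$

where $P$ is an $\mathbb R^n$-valued polynomial in two variables and $v^\top c\neq0$. The next proof uses approximation by ridge functions, as in the theory of neural networks [9].

**Lemma 3.4.** *In the setting of Proposition 3.3, there is an admissible $G$ such that $F(\lambda,x)=M(\lambda)x+G(\lambda,x)$ also has properties (ii) and (iii).*

*Proof.* Choose disjoint compact convex neighborhoods $U_j\subset(0,\infty)\times\Delta^\circ$ of the points $(\lambda_j,c)$. Take them so small that $F^*$ is smooth near each $U_j$ and, for some $\kappa>0$,

$$\|F^*(\zeta)-F^*(\zeta')\|\ge\kappa\|\zeta-\zeta'\|\qquad(\zeta,\zeta'\in U_j).$$

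Outside the $U_j$, the points $(x,F^*(\lambda,x))$ stay at a positive distance from $\Gamma$, by compactness. Consider the norm

$$\|E\|_*=\sup_{[0,\infty]\times\Delta}\|E\|+\sum_j\operatorname{Lip}(E|_{U_j}).$$

It suffices to approximate $G^*=F^*-M(\lambda)x$ in this norm by admissible maps that agree with it at each $(\lambda_j,c)$. Indeed, for a close approximation, $F$ has no solutions outside the $U_j$, and it satisfies the above lower bound with $\kappa/2$ on each $U_j$. It is smooth near $(\lambda_j,c)$ because $v^\top c\ne0$ in every term.

Extend $G^*$ to the affine hull of $\Delta$ by projecting $x$ onto $\Delta$, and mollify. This gives a smooth approximation $G'$ in $\|\cdot\|_*$ that vanishes for $\lambda$ outside a compact interval $\mathcal J\subset(0,\infty)$.

On the sector $s_1>s_2>0$, the smooth function $\ell(s)=s_1s_2/(s_1-s_2)$ satisfies $\ell(\sigma(\lambda))=\lambda$. Let $\chi$ be a smooth cutoff, compactly supported in the sector and equal to $1$ on $\sigma(\mathcal J)$. Then

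$$\Theta(s,x)=\chi(s)\,s_1^{-3}\,G'(\ell(s),x)$$

extends smoothly by zero, and $G'=\sigma_1^3\,\Theta(\sigma,x)$. Approximate $\Theta$ by a polynomial in the $C^1$ norm on $[0,1]^2\times\Delta$.

Every polynomial in $x$ is a linear combination of powers $(v^\top x)^l$. Replace each power by its piecewise linear interpolant in the variable $v^\top x$, on a fine grid avoiding $v^\top c$. The error is small both uniformly and in the Lipschitz seminorm. On $\Delta$, the interpolant is a linear combination of

$$1=[a^\top x]_+\qquad\text{and}\qquad[v^\top x-t]_+=[(v-ta)^\top x]_+,\quad t\ne v^\top c .$$

So $G^*$ is a limit of admissible maps in $\|\cdot\|_*$.

Finally, the points $\sigma(\lambda_j)$ are distinct. Fix scalar polynomials $P_j$ such that $\sigma_1^3P_j(\sigma)$ equals $1$ at $\lambda_j$ and $0$ at the other $\lambda_i$. If an approximation has error $E$, subtract $\sum_jE(\lambda_j,c)\,\sigma_1^3P_j(\sigma)[a^\top x]_+$. This gives exact interpolation at a cost $O(\|E\|_*)$. $\square$

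We now express admissible maps through complementarity variables. This rests on the familiar fact that a triangular complementarity system computes successive positive parts.

A *cascade* consists of numbers $k_1,\dots,k_m\in\{1,2\}$, a matrix $V\in\mathbb R^{m\times n}$ and a strictly lower triangular $T\in\mathbb R^{m\times m}$. It defines functions on $\mathbb R\times\mathcal K$ recursively by

$$r_i=(Vx+Ty)_i,\qquad y_i=[\sigma_{k_i}(\lambda)\,r_i]_+ . \tag{3.2}$$

The cascade is *strict* if $r_i(\lambda,c)\ne0$ for all $i$ and all $\lambda\neq0$.

**Proposition 3.5.** *For admissible maps $G_+$ and $G_-$, there are a strict cascade and $W\in\mathbb R^{n\times m}$ such that*

$$\sigma_1(\lambda)\,Wy(\lambda,x)=G_\pm(|\lambda|,x)\qquad\text{for }\pm\lambda\ge0,\ x\in\mathcal K .$$

*Proof.* Let $\mathcal V$ be the set of linear combinations of outputs $y_i$ of a strict cascade. It is a vector space, since cascades can be concatenated. For $s=\pm1$ and $v^\top c\neq0$, it contains $[s\sigma_1v^\top x]_+$.

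If $\varphi\in\mathcal V$ is nonnegative and $k\in\{1,2\}$, then

$$[s\sigma_k]_+\varphi=[s\sigma_k(\varphi+a^\top x)]_+-[s\sigma_k\,a^\top x]_+ .$$

The two terms on the right can be appended to a strict cascade for $\varphi$ without losing strictness. Hence $[s\sigma_k]_+\varphi\in\mathcal V$. By induction, $\mathcal V$ contains

$$[s\sigma_1]_+^{\,2+i}\,[s\sigma_2]_+^{\,j}\,[v^\top x]_+\qquad(i,j\ge0).$$

Multiplied by $s\sigma_1(\lambda)$, this function equals $\sigma_1(|\lambda|)^{3+i}\sigma_2(|\lambda|)^j[v^\top x]_+$ for $s\lambda\ge0$, and it vanishes otherwise. Linear combinations give the components of $G_+$ and $G_-$. $\square$

One more notion is needed for perturbations. A *crossing* of a continuous matrix family $H(t)$ is a value $t_0$ with $H(t_0)\notin R_0(\mathcal K)$. It is *transversal* if:

- $H$ is $C^1$ near $t_0$;
- $f_{H(t_0)}$ has exactly one zero $z_0$ of norm one, and $\Pi$ is linear near $z_0$;
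- the derivative of $(t,z)\mapsto f_{H(t)}(z)$ at $(t_0,z_0)$ has rank $n$.

**Lemma 3.6.**

i) *Suppose that $H$ has exactly $k$ crossings on a compact interval, all transversal and none at an endpoint. Then the same holds for every family sufficiently close to $H$, uniformly on the interval and in the $C^1$ norm on fixed neighborhoods of the crossings.*

ii) *Suppose that $A,C\in R_0(\mathcal K)$ and $Q$ has exactly $k$ positive crossings, all transversal. Then the same holds after small perturbations of $A$ and $B$. The analogous statement holds for negative crossings.*

*Proof.* Restrict $(t,z)\mapsto f_{H(t)}(z)$ to $\|z\|=1$. At each zero, the kernel of the full derivative is the radial line, so the restricted derivative is invertible. By the inverse function theorem, a $C^1$-close map has exactly one nearby zero, again with invertible derivative. Away from these neighborhoods, the map is bounded away from zero. This proves (i).

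For (ii), openness of $R_0(\mathcal K)$ at $A$ bounds the spectrum uniformly under small perturbations. Hence (i) applies. $\square$

**Theorem 3.7.** *Let $n\ge1$, let $A,C\in R_0(\mathcal K)$, and put $d=|\deg A-\deg C|$. Let $\Lambda\subset\mathbb R\setminus\{0\}$ be a finite set with $n_+$ positive and $n_-$ negative elements. The following are equivalent:*

i) *$n_+,n_-\in\{d,d+2,\dots\}$.*

ii) *For some extension and some matrix $\tilde B$, CQEiCP$(\tilde A,\tilde B,\tilde C)$ is nondegenerate and has spectrum $\Lambda$.*

*Moreover, in (ii) one can arrange that all matrices near $\tilde B$ give nondegenerate problems with the same $n_+$ and $n_-$.*

*Proof.* Theorem 2.6 shows that (ii) implies (i). Assume (i). After adjoining one variable if necessary, we have $n\ge2$.

Apply Lemma 3.4 to the positive elements of $\Lambda$, and then to those of $-\Lambda$. This gives admissible maps $G_\pm$ and corresponding maps $F_\pm$. With the cascade of Proposition 3.5, define

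$$\tilde A=\begin{pmatrix}A&0\\0&I\end{pmatrix},\qquad \tilde B=\begin{pmatrix}0&W\\-V&-T\end{pmatrix},\qquad \tilde C=\begin{pmatrix}C&0\\0&\operatorname{diag}(k_i)\end{pmatrix}.$$

For a vector $(x,y)$, the last $m$ complementarity conditions are

$$y_i\ge0,\qquad \omega_i:=(\lambda^2+k_i)y_i-\lambda r_i\ge0,\qquad y_i\omega_i=0 .$$

They are equivalent to (3.2). In particular, $x=0$ forces $y=0$, so every solution can be rescaled to have $x\in\Delta$. The first block then gives

$$w=(\lambda^2A+C)x+\lambda Wy=(\lambda^2+1)F_\pm(|\lambda|,x)\qquad(\pm\lambda\ge0). \tag{3.3}$$

Hence the spectrum is exactly $\Lambda$. Each $\lambda\in\Lambda$ has a single solution ray, generated by $(c,y(\lambda,c))$.

At such a solution, $c\in\operatorname{int}\mathcal K$ and $w=0$. By strictness, $y_i-\omega_i\ne0$ for all $i$. So the projection onto $\tilde{\mathcal K}$ is linear near $(c,y-\omega)$.

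The derivative of the last $m$ components of the normal map with respect to the last $m$ variables is lower triangular. Its diagonal entries are $\lambda^2+k_i$ or $1$, so it is invertible. Eliminating these variables leaves the derivative of (3.3) in $(\lambda,x)$, which has rank $n$ by Lemma 3.4. The full derivative therefore has rank $n+m$.

Thus all crossings are transversal. This proves (ii), and Lemma 3.6(ii) gives the final assertion. $\square$

**Corollary 3.8.** *For $A,C\in R_0(\mathcal K)$, the following are equivalent:*

i) *$\deg A\ne\deg C$;*

ii) *every extension has complementary eigenvalues of both signs for every $\tilde B$;*

iii) *every extension is solvable for every $\tilde B$.*

*Proof.* Theorem 2.6 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. If $d=0$, apply Theorem 3.7 with $\Lambda=\emptyset$. $\square$

**Remark 3.9.** Extensions cannot be omitted from (iii). On $\mathbb R^2_+$, take

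$$A=\begin{pmatrix}1&-2\\2&1\end{pmatrix},\qquad C=\begin{pmatrix}-1&2\\-1&1\end{pmatrix}.$$

The matrix $A$ is positive definite. The principal minors of $C$ are nonzero, and LCP$(C,(3,1)^\top)$ has only the zero solution. So both matrices have degree $1$.

For any $B$, however, $Q_{11}(\lambda)=\lambda^2+b_{11}\lambda-1$ has a root of each sign. At these roots $Q_{21}(\lambda)=1+(b_{21}-2b_{11})\lambda$, which is positive for at least one of them. That root, with $x$ on the first coordinate axis, solves the problem.

## 4 CQEiCP with a second-order cone

Throughout this section, $n\ge2$ and

$$\mathcal K=\mathcal K^*=\{(x_0,\bar x):\|\bar x\|\le x_0\},\qquad J=\operatorname{diag}(1,-1,\dots,-1).$$

We keep the hypothesis on $A$ in Theorem 2.1(ii) and find the exact hypothesis on $C$. Our tool is the pencil $M-sJ$, which is also used for second-order cone complementarity in [15].

A nonzero vector is *timelike*, *null* or *spacelike* according as $x^\top Jx$ is positive, zero or negative. The pairs $(x,w)\in\Gamma$ with $x\ne0$ are of two kinds: $x\in\operatorname{int}\mathcal K$ with $w=0$, and $x\in\partial\mathcal K$ with $w=sJx$, $s\ge0$. This gives the following criterion.

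> **(R)** $M\in R_0(\mathcal K)$ if and only if $JM$ has no null eigenvector with a nonnegative eigenvalue, and no timelike vector in its kernel.

Fix $C\in R_0(\mathcal K)$ and put $N=JC$. By (R), the form $x^\top Jx$ is definite on the eigenspace of each positive eigenvalue of $N$. We call the eigenvalue timelike or spacelike accordingly. A timelike eigenspace is a line, because every plane contains a nonzero vector with $x_0=0$.

Let $s_1>\dots>s_r$ be the positive eigenvalues of $N$ of odd algebraic multiplicity.

**Proposition 4.1.** *With this notation,*

$$\deg C=\sum_{i:\ s_i\text{ timelike}}(-1)^{i-1}. \tag{4.1}$$

*Proof.* By (R), $C-tJ\in R_0(\mathcal K)$ for $t\ge0$ unless $t$ is a timelike eigenvalue. For large $t$ the degree is $0$, since $-J\in S_0'(\mathcal K)$. We compute the jump at a timelike eigenvalue $s$.

The kernel of $M_0=C-sJ$ is spanned by some $p\in\operatorname{int}\mathcal K$. Its adjugate is $pq^\top$, where $q\neq0$ and $q^\top M_0=0$. Since $f_{M_0}$ has no nonzero zero outside $\operatorname{int}\mathcal K$, there is $\gamma>0$ such that

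$$\|f_M(z)\|\ge\gamma\|z\|\qquad\text{for }z\notin\operatorname{int}\mathcal K\text{ and }M\text{ near }M_0 .$$

Fix $\rho>\|q\|/\gamma$. On $\operatorname{int}\mathcal K$ we have $f_M(z)=Mz$, and $q$ is not in the range of $M_0$. Thus $f_{M_0}\ne q$ on the sphere of radius $\rho$. Consequently the degree of $f_M$ at $q$ on the enclosed ball is a constant $k$ for $M$ near $M_0$.

For nonsingular $M$ near $M_0$, the only possible solution of $f_M(z)=q$ outside that ball is $M^{-1}q=\operatorname{adj}(M)q/\det M$. The numerator tends to $\|q\|^2p$ as $M\to M_0$. So this vector has large norm, and it lies in $\operatorname{int}\mathcal K$ exactly when $\det M>0$. Therefore $\deg M=k+1$ if $\det M>0$, and $\deg M=k$ if $\det M<0$.

Finally, $\det(C-tJ)=-\det(tI-N)$. As $t$ decreases through $s_i$, its sign changes from $(-1)^i$ to $(-1)^{i-1}$. It does not change at eigenvalues of even multiplicity. Adding the jumps gives (4.1). $\square$

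Call a crossing $t_0$ of a family $H$ *inner* if all nonzero zeros of $f_{H(t_0)}$ lie in $\operatorname{int}\mathcal K$. By Jacobi's formula, an inner crossing of a $C^1$ family is transversal exactly when $\det H$ has a simple zero there. This property survives positive smooth scaling of $H$ and linear changes of the parameter.

**Proposition 4.2.** *There are $B\in R_0(\mathcal K)$ and $b\in\operatorname{int}\mathcal K$ such that the two families*

$$C+tB\qquad\text{and}\qquad B+t\,bb^\top\qquad(t\ge0)$$

*have exactly $|1-\deg C|$ crossings in total, all inner and transversal.*

*Proof.* Put $\delta=\deg C$.

*Step 1: matching eigenvalues.* Write the types of $s_1,\dots,s_r$ as a word in the letters $\mathsf T$ (timelike) and $\mathsf S$ (spacelike). Repeatedly delete two equal neighboring letters, and call their indices $i<j$ *matched*. The intervals $[s_j,s_i]$ of matched pairs are nested or disjoint, and they contain no surviving eigenvalue.

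Deletion preserves the sum (4.1), and the surviving word alternates. Hence exactly $|\delta|$ survivors are timelike. If $\delta\ge1$, the largest survivor is timelike.

*Step 2: making matched eigenvalues nonreal.* For each positive eigenvalue of $N$, choose a Jordan basis of its generalized eigenspace, with $N$ upper triangular. For a timelike eigenvalue, there is a single chain $e_1,e_2,\dots$, and we take $e_1\in\operatorname{int}\mathcal K$. If the chain has length at least two, we also arrange $-e_2\in\operatorname{int}\mathcal K$, by replacing each $e_l$, $l\ge2$, by $e_l-Le_{l-1}$ with $L$ large.

Let $p_i$ be the first basis vector for $s_i$. For a matched spacelike pair $i<j$, change the sign of the basis for $s_j$ if necessary, so that $p_i^\top Jp_j\le0$. Then, for every matched pair, no positive combination of $p_i$ and $p_j$ is null.

Define a linear map $R$ as follows.

- For matched $i<j$, put $Rp_i=p_j$ and $Rp_j=-p_i$.
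- For a survivor $s_i$, put $Rp_i=0$.
- In each Jordan basis, an even number of vectors remains. Group them into consecutive pairs $(e,e')$, and put $Re=-e'$ and $Re'=e$.
- On the real invariant subspace belonging to the other eigenvalues of $N$, put $R=0$.

Thus $R$ has no nonzero real eigenvalue.

The span $\mathcal P$ of $p_1,\dots,p_r$ is invariant under $N$ and $R$. On $\mathbb R^n/\mathcal P$, the map $N+tR$ is block triangular. One diagonal block has no positive eigenvalue, and the others have the form

$$\begin{pmatrix}s&\gamma+t\\-t&s\end{pmatrix},\qquad\gamma\in\{0,1\}.$$

These have no real eigenvalue for $t>0$. So, for $t>0$, every eigenvector of $N+tR$ with a positive eigenvalue lies in $\mathcal P$.

On $\mathcal P$, the map is block diagonal. A survivor keeps its eigenvalue and eigenvector. On the plane of a matched pair, a real eigenvalue $s$ satisfies

$$(s_i-s)(s-s_j)=t^2, \tag{4.2}$$

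and its eigenvector $tp_i+(s_i-s)p_j$ is not null.

The curves (4.2) are semicircles over the intervals $[s_j,s_i]$. By Step 1 they are pairwise disjoint, and they miss the vertical lines through the survivors. Hence, for $t>0$, every positive eigenvalue of $N+tR$ has a one-dimensional, non-null eigenspace.

The semicircles have height less than $s_1$. Choose $\varepsilon>0$ so that $2\varepsilon s_1$ is smaller than every gap in the list $s_1>\dots>s_r>0$. If $r=0$, take $\varepsilon=1$.

*Step 3: the case $\delta\ge1$.* Let $s_{i_0}$ be the largest survivor and $p=p_{i_0}$. Choose $v$ with $v^\top p=1$ and $v^\top p_i=0$ for $i\ne i_0$. Set

$$JB=R+2\varepsilon\,pv^\top-\varepsilon I,\qquad b=Jp .$$

In $J(C+tB)+\varepsilon tI$, the rank-one term changes the description of Step 2 in only one way: the eigenvalue of $p$ becomes $s_{i_0}+2\varepsilon t$. This line meets no semicircle and no other survivor.

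By (R), the crossings of $C+tB$ are therefore inner. They occur exactly when $\varepsilon t$ is a timelike eigenvalue of $J(C+tB)+\varepsilon tI$. The line $s=\varepsilon t$ misses the semicircles and the line of $p$. So the crossings are $t=s_i/\varepsilon$, for the other $\delta-1$ timelike survivors. At each of them, the only vanishing factor of the determinant is $s_i-\varepsilon t$, so they are transversal.

The matrix $J(B+tbb^\top)=JB+tpb^\top$ has the timelike eigenvector $p$, with eigenvalue $\varepsilon+tb^\top p>0$. Modulo $p$ it acts as $R-\varepsilon I$, which has no nonnegative real eigenvalue. Thus the second family has no crossing for $t\ge0$. The total is $\delta-1$.

*Step 4: the case $\delta\le0$.* If $N$ has no timelike positive eigenvalue, replace $R$ by $0$. In either event, set $JB=R-\varepsilon I$. Then $B\in R_0(\mathcal K)$ by (R).

The family $C+tB$ has exactly $|\delta|$ crossings, all inner and transversal. If $R$ was replaced by $0$, then $\delta=0$ and this follows directly from (R). Otherwise, as in Step 3, the crossings are $t=s_i/\varepsilon$ for the timelike survivors.

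We claim that some $p\in\operatorname{int}\mathcal K$ satisfies

$$(sI-R)^{-1}p\in\operatorname{int}\mathcal K\qquad\text{for all }s>0. \tag{4.3}$$

If $R=0$, or if some survivor is timelike, choose $p\in\operatorname{int}\mathcal K$ with $Rp=0$. Otherwise there is a matched timelike pair or a timelike eigenvalue of even multiplicity. Our choice of bases then provides $p$ with $p,Rp\in\operatorname{int}\mathcal K$ and $R^2p=-p$. In that case $(sI-R)^{-1}p=(sp+Rp)/(s^2+1)$, which proves the claim.

Put $b=Jp$. Any eigenvector of $JB+tpb^\top$ with eigenvalue $s\ge0$ is a multiple of $((s+\varepsilon)I-R)^{-1}p$. It is timelike by (4.3). So the crossings of the second family are inner, and they are the zeros of

$$\det(JB+tpb^\top)=\det(JB)\,\big(1-t\,b^\top(\varepsilon I-R)^{-1}p\big).$$

By (4.3), there is exactly one zero, and it is positive and simple. The total is $|\delta|+1=|1-\delta|$. $\square$

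**Theorem 4.3.** *Let $\mathcal K\subset\mathbb R^n$ be a single second-order cone, let $C\in R_0(\mathcal K)$, and put $d=|1-\deg C|$, with $\deg C$ given by (4.1).*

i) *For every strictly $\mathcal K$-copositive $A$ and almost every $B$, there are at least $d$ complementary eigenvalues of each sign.*

ii) *For some symmetric positive definite $A\in\mathbb R^{n\times n}$ and all $B$ in a nonempty open subset of $\mathbb R^{n\times n}$, there are exactly $d$ positive complementary eigenvalues.*

iii) *Complementary eigenvalues of both signs exist for every strictly $\mathcal K$-copositive $A$ and every $B$ if and only if $\deg C\ne1$.*

*Proof.* Item (i) and sufficiency in (iii) follow from Theorem 2.6. Necessity in (iii) is the case $d=0$ of (ii), which we now prove.

Take $B$ and $b$ from Proposition 4.2, and let $d_1$ and $d_2$ be the numbers of crossings of its two families. The matrix $A_0=bb^\top$ is strictly $\mathcal K$-copositive. Choose $\tau$ so large that $B+tA_0+\rho C\in R_0(\mathcal K)$ for all $t\ge\tau$ and $0\le\rho\le1$.

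Let $\lambda_0\ge1$ exceed all crossings of $C+tB$. For $\eta>0$, put

$$Q(\lambda)=\eta\lambda^2A_0+\lambda B+C .$$

For $\lambda\ge\lambda_0$ and $t=\eta\lambda$,

$$\lambda^{-1}Q(\lambda)=B+tA_0+\min\{1/\lambda_0,\ \eta/t\}\,C. \tag{4.4}$$

The right-hand side defines a continuous family for all $t\ge0$. Its uniform distance from $B+tA_0$ is at most $\|C\|/\lambda_0$. As $\eta\to0$, it converges to $B+tA_0$ in $C^1$ on compact subsets of $(0,\infty)$.

Fix $\lambda_0$ large, and then take $\eta$ small. By Lemma 3.6(i) on $[0,\tau]$ and the choice of $\tau$, the right-hand side of (4.4) has exactly $d_2$ crossings. They are inner, transversal and close to those of $B+tA_0$, so they exceed $\eta\lambda_0$. Hence $Q$ has exactly $d_2$ crossings on $[\lambda_0,\infty)$, all transversal.

On $[0,\lambda_0]$, the family $Q$ converges in $C^1$ to $C+\lambda B$. For small $\eta$ it therefore has exactly $d_1$ crossings there, all transversal. The total is $d_1+d_2=d$.

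By Lemma 3.6(ii), this count persists for $A=\eta A_0+\eta'I$ with small $\eta'>0$, and for all matrices near $B$. $\square$

**Example 4.4.** For $C=\operatorname{diag}(1,-2,1)$, the word is $\mathsf{ST}$ and $\deg C=-1$. For each strictly copositive $A$, almost every $B$ gives at least two complementary eigenvalues of each sign, although $C\notin S_0'(\mathcal K)$.

For $C=\operatorname{diag}(1,-2,-3)$, the word is $\mathsf{SST}$ and $\deg C=1$. Some positive definite $A$ and some $B$ give no positive complementary eigenvalue, although $C$ is not copositive.

## 5 Conclusions

For $R_0$ matrices $A$ and $C$, the condition $\deg A\neq\deg C$ replaces the hypotheses of [2], and the difference of the degrees governs the generic number of complementary eigenvalues. When extensions are allowed, the resulting counting rule describes all nondegenerate spectra. For a single second-order cone and $C\in R_0(\mathcal K)$, the condition $\deg C\ne1$ is the weakest that yields complementary eigenvalues of both signs for every strictly copositive $A$ and every $B$.

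We have not estimated the number of auxiliary variables in Theorem 3.7, and Theorem 4.3 does not cover products of second-order cones. Nor have we characterized the individual pairs $(A,C)$ that are solvable for every $B$ in the original dimension. Remark 3.9 shows that this last question involves more than the degree.

## References

[1] S. Adly, *The maximum number of Pareto eigenvalues of a real matrix of order four is 23*, arXiv:2607.29580 (2026).

[2] C.P. Brás, M. Fukushima, A.N. Iusem and J.J. Júdice, *On the quadratic eigenvalue complementarity problem over a general convex cone*, Appl. Math. Comput. **271** (2015), 594–608.

[3] C.P. Brás, A.N. Iusem and J.J. Júdice, *On the quadratic eigenvalue complementarity problem*, J. Global Optim. **66** (2016), 153–171.

[4] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton (1992).

[5] M.S. Gowda, *Applications of degree theory to linear complementarity problems*, Math. Oper. Res. **18** (1993), 868–879.

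[6] M.W. Hirsch, *Differential Topology*, Springer, New York (1976).

[7] R. Howe and R. Stone, *Linear complementarity and the degree of mappings*, in Homotopy Methods and Global Convergence, Plenum, New York (1983), 179–223.

[8] A.N. Iusem, J.J. Júdice, V. Sessa and H.D. Sherali, *On the numerical solution of the quadratic eigenvalue complementarity problem*, Numer. Algorithms **72** (2016), 721–747.

[9] M. Leshno, V.Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks **6** (1993), 861–867.

[10] C. Ling, H. He and L. Qi, *Higher-degree eigenvalue complementarity problems for tensors*, Comput. Optim. Appl. **64** (2016), 149–176.

[11] N.G. Lloyd, *Degree Theory*, Cambridge University Press, Cambridge (1978).

[12] P. Quittner, *Spectral analysis of variational inequalities*, Comment. Math. Univ. Carolin. **27** (1986), 605–629.

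[13] S.M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res. **17** (1992), 691–714.

[14] A. Seeger, *Quadratic eigenvalue problems under conic constraints*, SIAM J. Matrix Anal. Appl. **32** (2011), 700–721.

[15] W.H. Yang and X. Yuan, *The GUS-property of second-order cone linear complementarity problems*, Math. Program. **141** (2013), 295–317.
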